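\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\lin}[1]{\langle #1\rangle}

\title{A Short Convergence Proof for Error Feedback with Bias Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stich (2020) proved that distributed SGD with error feedback and bias correction solves strongly convex problems at a rate that depends only logarithmically on the heterogeneity of the data. We give a short, self-contained proof of this theorem, with the same assumptions, rate and output rule.

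The proof rests on two observations. First, the model and the bias correction both evolve by SGD with gradients taken at a perturbed point, so one lemma, applied twice, covers both. Second, the algorithm is almost stationary at its random output time, so it suffices to examine one step at that time. No Lyapunov function, unrolling or summation lemma is needed. The other three theorems of that paper, on D-EF-SGD, D-QSGD and DIANA, follow in a few lines each.
\end{abstract}

\section{Introduction}
This note concerns the problem
\begin{align}
 f^\star:=\min_{x\in\R^d}\Big[f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big],
\end{align}
where $f$ is $\mu$-strongly convex and $L$-smooth. Node $i$ observes gradients of $f_i$ with noise of variance at most $\sigma^2$ and sends compressed messages to a server. The parameter $\delta\in(0,1]$ describes the accuracy of a biased compressor, and $\omega\ge0$ the variance of an unbiased quantizer.

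In distributed SGD with error feedback (D-EF-SGD), each node stores its compression error and adds it to the next message. If the $f_i$ have different minimizers, these errors need not vanish at the solution. Bias correction addresses this by learning a \emph{shift} that approximates the local gradient, and subtracting it before compression. For convex and $L$-smooth $f_i$, \citet[Theorem~7]{Stich2020} proved that the combined method reaches accuracy $\epsilon$ within
\begin{align}
 \tO\bigg(\frac{\sigma^2}{\mu n\epsilon}
 +\Big(\frac{\sigma^2L(1-\delta)}{\mu^2\delta\epsilon}\Big)^{1/2}
 +\Big(\frac{\sigma^2\beta L(1-\delta)}{\mu^2\delta^2\epsilon}\Big)^{1/2}
 +\frac{1+\omega}{\beta}+\frac{L}{\mu\delta}\bigg) \label{eq:rate}
\end{align}
iterations, where $\beta\in(0,1]$ sets the stepsize of the shifts and $\tO$ hides logarithmic factors.

That proof derives three recursions, for the model, the errors and the shifts. It merges them in a Lyapunov function with two tuned weights, and solves the resulting recursion with a separate summation lemma. Our contribution is a proof of the same theorem that needs neither the shift recursion, nor the Lyapunov function, nor the summation lemma.

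Two observations make this possible. (i)~The shifts perform SGD on a quadratic with condition number one, with gradients taken at a perturbed point. The lemma that is needed for the model therefore applies to them as well. (ii)~The theorem is about the iterate at a random time $\tau$, and no second moment can be much smaller at time $\tau+1$ than at time $\tau$. A one-step estimate at time $\tau$ is therefore an inequality between \emph{numbers}, with no recursion left to solve. We obtain three such inequalities and substitute them into each other.

\section{Related Work}
Error feedback was used by \citet{Seide2014} and analyzed by \citet{Stich2018} and \citet{Karimireddy2019} through a virtual sequence, following the perturbed iterate method of \citet{Mania2017}. \citet{StichK2020} removed the bounded gradient assumption. We borrow directly from this line of work. The virtual sequence is theirs, our Lemma~\ref{lem:sgd} is a variant of \citet[Lemma~7]{StichK2020}, and our bound on the errors starts from their one-step estimate, which separates bias from noise.

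The shifts come from DIANA \citep{Mishchenko2019,Horvath2019}, where they are controlled by a recursion of their own. The two analyses closest to ours keep this recursion. One is that of \citet{Stich2020}, who attributes the combination of shifts with error feedback to Kovalev. The other is the parallel work of \citet{Gorbunov2020} on the almost identical method EC-SGD-DIANA. It uses a general parametric framework that combines a potential for the model and the shifts with a separate bound on a weighted sum of the errors. Later work includes a different algorithm that needs no unbiased quantizer \citep{Gao2024}, and optimal Lyapunov functions for classical error feedback and EF21 with exact gradients \citep{BergThomsen2026}. These results do not give~\eqref{eq:rate}.

Our remaining tools also have precedents. Exponentially weighted outputs are analyzed by \citet{Stich2019}. Closing a cycle of inequalities between weighted sequence norms is the small-gain argument, used for decentralized methods by \citet{Nedic2017}. Moments of SGD under its exact stationary law are studied by \citet{Dieuleveut2020}. Measuring progress by an inner product instead of a function value is standard for variational inequalities \citep[e.g.][]{Beznosikov2023}. It is folklore that a moving average is SGD on a quadratic, but we do not know of an earlier proof that treats the model and the shifts with one lemma.

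\section{Assumptions}
The setting is that of \citet{Stich2020}. We write $u\cdot v$ and $|u|$ for the Euclidean inner product and norm. For tuples $u=(u^1,\dots,u^n)$ with one vector per node, we set $u\cdot v:=\frac1n\sum_i u^i\cdot v^i$ and $\bar u:=\frac1n\sum_i u^i$, so that $|\bar u|\le|u|$.

\subsection{Regularity assumptions}
Throughout, $f$ is $\mu$-strongly convex and $L$-smooth, where $0<\mu\le L$. Let $x_\star$ be its minimizer and put $D(x):=\nabla f(x)\cdot(x-x_\star)$. Convexity, strong monotonicity and cocoercivity \citep[Section~2.1]{Nesterov2004} give, in this order,
\begin{align}
 f(x)-f^\star\le D(x),\qquad \mu|x-x_\star|^2\le D(x),\qquad |\nabla f(x)|^2\le LD(x). \label{eq:reg}
\end{align}
Here cocoercivity is the inequality $|\nabla\phi(x)-\nabla\phi(y)|^2\le L(\nabla\phi(x)-\nabla\phi(y))\cdot(x-y)$, valid for convex $L$-smooth $\phi$. If each $f_i$ is convex and $L$-smooth, averaging it over the nodes gives
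\begin{align}
 \frac1n\sum_{i=1}^n|\nabla f_i(x)-\nabla f_i(x_\star)|^2\le LD(x). \label{eq:coco}
\end{align}

\subsection{Assumption on noise}
In round $t$, node $i$ observes $g_t^i=\nabla f_i(x_t)+\xi_t^i$. Let $\E_t$ denote expectation given the earlier rounds. The $\xi_t^i$ are conditionally independent across nodes, with $\E_t\xi_t^i=0$ and $\E_t|\xi_t^i|^2\le\sigma^2$. In particular, $\E_t|\bar\xi_t|^2\le\sigma^2/n$.

\subsection{Gradient Dissimilarity}
The main theorem assumes no similarity between the $f_i$. Heterogeneity enters only through the initial condition, by way of
\[
 \zeta_\star^2:=\frac1n\sum_{i=1}^n|\nabla f_i(x_\star)|^2,\qquad R:=|x_0-x_\star|,\qquad B:=\mu R^2+\zeta_\star^2/L .
\]

\subsection{Compressors}
The compressor $\cC_\delta$ and the quantizer $\cQ_\omega$ are random maps on $\R^d$, drawn afresh at each call. For all $u\in\R^d$ they satisfy
\begin{align}
 \E|\cC_\delta(u)-u|^2\le(1-\delta)|u|^2,\qquad \E\cQ_\omega(u)=u,\qquad \E|\cQ_\omega(u)|^2\le(1+\omega)|u|^2 . \label{eq:comp}
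\end{align}

\section{Error Feedback with Bias Correction}

\subsection{Algorithm and convergence rate}
The method \citep[Algorithm~4]{Stich2020} starts from a fixed $x_0$ and $e_0^i=h_0^i=0$. It updates the errors $e_t^i$, the shifts $h_t^i$ and the model $x_t$ by
\begin{align}
 \hat\Delta_t^i&=\cC_\delta(e_t^i+g_t^i-h_t^i), & e_{t+1}^i&=e_t^i+g_t^i-h_t^i-\hat\Delta_t^i, \label{alg:e}\\
 \Delta_t^i&=\cQ_\omega(g_t^i-h_t^i), & h_{t+1}^i&=h_t^i+\alpha\Delta_t^i, \label{alg:h}\\
 && x_{t+1}&=x_t-\frac\gamma n\sum_{i=1}^n\big(h_t^i+\hat\Delta_t^i\big). \label{alg:x}
\end{align}
The output is $x_{\rm out}=x_\tau$. The index $\tau\in\{0,\dots,T-1\}$ is independent of the run, and $\Pr(\tau=t)$ is proportional to $(1-c)^{-t}$ for a parameter $c\in(0,1)$.

\begin{theorem}[D-EF-SGD with bias correction]\label{thm:main}
Suppose that $f$ is $\mu$-strongly convex and that every $f_i$ is convex and $L$-smooth. Let $\beta\in(0,1]$, $\alpha=\frac{\beta}{1+\omega}$ and $c=\min\{\frac{\gamma\mu}2,\frac\alpha2,\frac\delta4\}$. Then, for all $0<\gamma\le\frac{\delta}{152L}$ and $T\ge1$,
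\begin{align}
 \E f(x_{\rm out})-f^\star\le\frac{8\gamma\sigma^2}{n}+\frac{304(1-\delta)(\delta+8\beta)L\gamma^2\sigma^2}{\delta^2}+\frac{4B}{\exp(cT)-1}. \label{eq:main}
\end{align}
Consequently, for every $\epsilon>0$ there are a stepsize $\gamma\le\frac\delta{32L}$ and a number of iterations $T$ of order~\eqref{eq:rate} for which $\E f(x_{\rm out})-f^\star\le\epsilon$.
\end{theorem}

\begin{remark}
The last sentence is Theorem~7 of \citet{Stich2020}. In our proof, the factor hidden in~\eqref{eq:rate} is an absolute constant times $\ln(2+12B/\epsilon)$.
\end{remark}

\subsection{Discussion}
\paragraph{Comparison with the original proof.}
The table shows what takes the place of each step.
\begin{center}
\begin{tabular}{ll}
\toprule
\citet{Stich2020} & This note\\
\midrule
Descent lemma, quoted from earlier work (Lemma 9) & Lemma~\ref{lem:sgd}, proved below\\
Recursion for the errors (Lemma 10) & One step at time $\tau$\\
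Recursion for the shifts (Lemma 11) & Lemma~\ref{lem:sgd} again\\
Lyapunov function (Lemma 12) & Substitution\\
Summation lemma with case analysis (Lemma 25) & Inequality~\eqref{eq:stat} and an explicit stepsize\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Constants.}
Using one lemma twice costs a numerical factor: \eqref{eq:main} requires $\gamma\le\frac{\delta}{152L}$, while the original Lyapunov inequality allows $\gamma\le\frac\delta{34L}$. This does not affect the original theorem, which asserts that a suitable stepsize exists.

\subsection{Convergence Proof}\label{sec:proof}
For random sequences $u=(u_t)$ and $v=(v_t)$ of vectors or tuples, define
\[
 \lin{u,v}:=\E[u_\tau\cdot v_\tau],\qquad \norm u^2:=\lin{u,u},\qquad u^+_t:=u_{t+1}.
\]
This is an $L^2$ inner product, so the Cauchy--Schwarz and triangle inequalities apply. All second moments below are finite by induction on $t$, since the gradients grow at most linearly. Put
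\[
 D:=\E D(x_\tau),\qquad r_t^i:=\nabla f_i(x_t)-h_t^i,\qquad \theta:=\frac1{\exp(cT)-1}.
\]
By~\eqref{eq:reg}, $\E f(x_{\rm out})-f^\star\le D$. We will bound $D$ in terms of $\norm e$, $\norm e$ in terms of $\norm r$, and $\norm r$ in terms of $D$.

\paragraph{The output time is almost stationary.}
The probabilities $\pi_t:=\Pr(\tau=t)$ satisfy $\pi_{t-1}=(1-c)\pi_t$ and $(1-c)\pi_0=c/((1-c)^{-T}-1)\le c\theta$. Hence every sequence $z$ with deterministic $z_0$ obeys
\begin{align}
 \norm{z^+}^2\ \ge\ (1-c)\sum_{t=1}^{T-1}\pi_t\,\E|z_t|^2\ \ge\ (1-c)\norm z^2-c\theta|z_0|^2 . \label{eq:stat}
\end{align}

\paragraph{A lemma for perturbed SGD.}
In the lemma, one should think of $a_t$ as the gradient of an $m$-strongly convex, $\ell$-smooth function with minimizer $0$, evaluated at $w_t$ instead of $z_t$.

\begin{lemma}\label{lem:sgd}
Let $z^+=z-\eta G$ with $\eta>0$, where $z_0$ is deterministic and $z_t$ is known before round $t$. Let $a_t:=\E_tG_t$, let $w$ be another sequence, and put $P:=\lin{a,w}$. Suppose that $0<m\le\ell$, that $c\le\eta m/2$, and that
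\[
 m\norm w^2\le P,\qquad \norm a^2\le\ell P,\qquad \eta\norm G^2\le P+N .
\]
Then $P\le38\ell\norm{w-z}^2+4N+2\theta m|z_0|^2$.
\end{lemma}
\begin{proof}
Inserting $\norm{z^+}^2=\norm z^2-2\eta\lin{a,z}+\eta^2\norm G^2$ into~\eqref{eq:stat} gives
\begin{align}
 2\lin{a,z}\le\frac c\eta\big(\norm z^2+\theta|z_0|^2\big)+\eta\norm G^2 . \label{eq:step}
\end{align}
Let $s:=\sqrt\ell\,\norm{w-z}$. Then $\lin{a,z}\ge P-s\sqrt P$ by Cauchy--Schwarz, and $\sqrt m\,\norm z\le\sqrt P+s$ by the triangle inequality. Thus
\[
 2P-2s\sqrt P\le\tfrac12\big(\sqrt P+s\big)^2+\tfrac12\theta m|z_0|^2+P+N,
\]
that is, $P\le6s\sqrt P+s^2+2N+\theta m|z_0|^2$. Now use $6s\sqrt P\le P/2+18s^2$.
\end{proof}

\paragraph{The model.}
By~\eqref{alg:e} and~\eqref{alg:x}, the virtual sequence $z:=x-\gamma\bar e-x_\star$ satisfies $z^+=z-\gamma\bar g$. Take $w=x-x_\star$, so that $a=\nabla f(x)$, $P=D$ and $\norm{w-z}\le\gamma\norm e$. As $\gamma L\le1$, we have $\gamma\norm{\bar g}^2\le D+\gamma\sigma^2/n$. By~\eqref{eq:reg}, the lemma applies with $m=\mu$ and $\ell=L$:
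\begin{align}
 D\le38L\gamma^2\norm e^2+\frac{4\gamma\sigma^2}n+2\theta\mu R^2 . \label{eq:D}
\end{align}

\paragraph{The shifts.}
By~\eqref{alg:h}, the tuple with entries $z^i:=h^i-\nabla f_i(x_\star)$ satisfies $z^+=z-\alpha(-\Delta)$. Here $a=-r$. Take $w=-r$ too, so that $P=\norm r^2$. Then $w^i-z^i=\nabla f_i(x_\star)-\nabla f_i(x)$, and $\norm{w-z}^2\le LD$ by~\eqref{eq:coco}. By~\eqref{eq:comp}, we have $\alpha\norm\Delta^2\le\beta(\norm r^2+\sigma^2)\le P+\beta\sigma^2$. The lemma applies with $m=\ell=1$:
\begin{align}
 \norm r^2\le38LD+4\beta\sigma^2+2\theta\zeta_\star^2 . \label{eq:r}
\end{align}

\paragraph{The errors.}
The input of the compressor is $e+r+\xi$, and $e_0=0$. So~\eqref{eq:stat} and~\eqref{eq:comp} give
\[
 \big(1-\tfrac\delta4\big)\norm e^2\le\norm{e^+}^2\le(1-\delta)\big(\norm{e+r}^2+\sigma^2\big)
 \le\big(1-\tfrac\delta2\big)\norm e^2+(1-\delta)\big(\tfrac2\delta\norm r^2+\sigma^2\big).
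\]
The last step uses the convexity bound $\norm{e+r}^2\le\frac{\norm e^2}{1-\delta/2}+\frac{\norm r^2}{\delta/2}$ and $1-\delta\le(1-\frac\delta2)^2$. Therefore
\begin{align}
 \norm e^2\le\frac{8(1-\delta)}{\delta^2}\Big(\norm r^2+\frac{\delta\sigma^2}2\Big). \label{eq:e}
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $K:=304(1-\delta)L\gamma^2/\delta^2$. Substituting~\eqref{eq:e} into~\eqref{eq:D} gives
\begin{align}
 D\le K\Big(\norm r^2+\frac{\delta\sigma^2}2\Big)+\frac{4\gamma\sigma^2}n+2\theta\mu R^2 . \label{eq:ef}
\end{align}
Now substitute~\eqref{eq:r}. The coefficient of $D$ on the right is $38LK\le38\cdot304/152^2=\frac12$, so
\[
 D\le\frac{8\gamma\sigma^2}n+K(\delta+8\beta)\sigma^2+4\theta\big(\mu R^2+K\zeta_\star^2\big).
\]
As $K\le1/L$, this proves~\eqref{eq:main}. Each of the three terms in~\eqref{eq:main} is at most $\epsilon/3$ for
\[
 \frac1\gamma=\max\bigg\{\frac{152L}\delta,\ \frac{24\sigma^2}{n\epsilon},\ \Big(\frac{912(1-\delta)(\delta+8\beta)L\sigma^2}{\delta^2\epsilon}\Big)^{1/2}\bigg\},
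 \qquad T=\Big\lceil\frac1c\ln\Big(2+\frac{12B}\epsilon\Big)\Big\rceil .
\]
Since $\frac1c=\max\{\frac2{\gamma\mu},\frac{2(1+\omega)}\beta,\frac4\delta\}$ and $\mu\le L$, this $T$ is of order~\eqref{eq:rate}.
\end{proof}

\section{Conclusion}
Error feedback with bias correction consists of two perturbed SGD iterations, linked by the compression error. At the output time their interaction reduces to the three inequalities~\eqref{eq:D}--\eqref{eq:e}. The restriction $\gamma=\mathcal O(\delta/L)$ is the condition that the gain around this cycle be less than one. The appendix derives the other three theorems of \citet{Stich2020} from the same estimates. We have not treated the further rates tabulated in that paper for merely convex objectives, non-convex objectives and linear compressors.

\appendix

\section{D-EF-SGD}
The appendices are not needed for Theorem~\ref{thm:main}. They use the notation of Section~\ref{sec:proof}.

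For the methods without shifts ($\alpha=0$, so $h=0$), the $f_i$ need not be convex or smooth. One assumes instead that, for some $\zeta\ge0$ and $Z\ge1$,
\begin{align}
 \frac1n\sum_{i=1}^n|\nabla f_i(x)|^2\le\zeta^2+Z^2|\nabla f(x)|^2\qquad\text{for all }x. \label{eq:zeta}
\end{align}
By~\eqref{eq:reg}, this provides the following replacement for~\eqref{eq:r}:
\begin{align}
 \norm r^2\le\zeta^2+Z^2LD . \label{eq:r0}
\end{align}
D-EF-SGD is the method~\eqref{alg:e}--\eqref{alg:x} with $\alpha=0$.

\begin{theorem}[{\citealp[Theorem~4]{Stich2020}}]
Assume~\eqref{eq:zeta} and let $c=\min\{\frac{\gamma\mu}2,\frac\delta4\}$. For some $\gamma\le\frac1{14L(1+Z/\delta)}$, D-EF-SGD achieves $\E f(x_{\rm out})-f^\star\le\epsilon$ with
\[
 T=\tO\bigg(\frac{\sigma^2}{\mu n\epsilon}+\Big(\frac{L(\sigma^2+\zeta^2/\delta)}{\mu^2\delta\epsilon}\Big)^{1/2}+\frac{L(1+Z/\delta)}\mu\bigg).
\]
\end{theorem}
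\begin{proof}
Let $\gamma\le\frac\delta{28LZ}$, which is at most $\frac1{14L(1+Z/\delta)}$. The derivation of~\eqref{eq:ef} used neither the shift update nor~\eqref{eq:coco}, so it remains valid. Substitute~\eqref{eq:r0} into it. Since $KZ^2L\le304/28^2<\frac12$,
\[
 D\le\frac{8\gamma\sigma^2}n+\frac{304L\gamma^2(\delta\sigma^2+2\zeta^2)}{\delta^2}+4\theta\mu R^2 .
\]
Take the largest such $\gamma$ for which the first two terms are each at most $\epsilon/3$, and $T=\lceil c^{-1}\ln(2+12\mu R^2/\epsilon)\rceil$.
\end{proof}

\section{D-QSGD and DIANA}
These methods keep~\eqref{alg:h}, store no errors, and update $x^+=x-\gamma G$ with $G:=\bar h+\bar\Delta$. D-QSGD uses $\alpha=0$, and DIANA uses $\alpha=\frac1{1+\omega}$.

\begin{theorem}[{\citealp[Theorems~1 and~5]{Stich2020}}]
The bound $\E f(x_{\rm out})-f^\star\le\epsilon$ holds in each of the following cases.
\begin{enumerate}
\item[(a)] For D-QSGD under~\eqref{eq:zeta}, with $c=\gamma\mu$, some $\gamma\le\frac1{2L(1+Z^2\omega/n)}$, and
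\[
 T=\tO\Big(\frac{(1+\omega)\sigma^2+\omega\zeta^2}{\mu n\epsilon}+\frac{L(1+Z^2\omega/n)}\mu\Big).
\]
\item[(b)] For DIANA with convex $L$-smooth $f_i$, with $c=\min\{\gamma\mu,\frac\alpha2\}$, some $\gamma\le\frac1{2L(1+2\omega/n)}$, and
\[
 T=\tO\Big(\frac{(1+\omega)\sigma^2}{\mu n\epsilon}+\omega+\frac{L(1+\omega/n)}\mu\Big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Given the earlier rounds, the $\Delta_t^i$ are independent, with mean $r_t^i$ and variance at most $\omega|r_t^i|^2+(1+\omega)\sigma^2$. In particular, $\E_tG_t=\nabla f(x_t)$. Inequality~\eqref{eq:step} holds for every $c\in(0,1)$. Applied to $z=x-x_\star$, with $c\le\gamma\mu$ and~\eqref{eq:reg}, it gives
\[
 D\le\gamma\norm G^2+\theta\mu R^2\le\gamma LD+\frac\gamma n\big(\omega\norm r^2+(1+\omega)\sigma^2\big)+\theta\mu R^2 .
\]
For (a), substitute~\eqref{eq:r0} and let $\gamma\le\frac1{2L(1+Z^2\omega/n)}$. For (b), substitute~\eqref{eq:r} with $\beta=1$, whose derivation did not use the update of $x$, and let $\gamma\le\frac1{2L(1+38\omega/n)}$. In both cases the coefficient of $D$ on the right is at most $\frac12$, so
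\[
 \text{(a)}\quad D\le\frac{2\gamma\big((1+\omega)\sigma^2+\omega\zeta^2\big)}n+2\theta\mu R^2,
 \qquad
 \text{(b)}\quad D\le\frac{2\gamma(1+5\omega)\sigma^2}n+2\theta B .
\]
Take the largest such $\gamma$ for which the first term is at most $\epsilon/2$, and $T=\lceil c^{-1}\ln(2+4B/\epsilon)\rceil$.
\end{proof}

\end{document}
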